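# On the price of overestimating the Bayes risk in ν-support vector machines

Claude

*Autonomous unpublished manuscript*

**Abstract**

Steinwart showed that a ν-support vector machine with a universal kernel has asymptotic risk at most $\nu-\mathcal R_P$ whenever $\nu$ exceeds twice the Bayes risk $\mathcal R_P$. We ask which risks below this bound occur, and whether a better kernel lowers the bound. Without offset, the worst risk turns out to be exactly $\nu\Lambda/(1+\Lambda)$, where $\Lambda$ is the Lebesgue constant of interpolation with the kernel. For some standard kernels on the line this halves the known bound on the excess risk. In dimension at least two no kernel gives any improvement. For the Gaussian kernel in these dimensions the bound is essentially the only restriction: every continuous curve between $\mathcal R_P$ and $\nu-\mathcal R_P$ is approximated, uniformly in $\nu$, by the risk curve of a single distribution.

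## 1 Introduction

The ν-SVM of Schölkopf et al. [9] can be tuned with an upper estimate $\mathcal R$ of the Bayes risk $\mathcal R_P$. Steinwart [10] proved that for a universal kernel the choice $\nu=2\mathcal R>2\mathcal R_P$ almost surely gives

$$\limsup_{n\to\infty}\mathcal R_P(f_{T_n})\le\nu-\mathcal R_P=\mathcal R_P+2(\mathcal R-\mathcal R_P).\tag{1}$$

The error of the estimate is thus charged twice, whatever the kernel. We ask how the true price depends on the kernel, and how it can vary with $\nu$ for one distribution. The answers also settle the question at the end of [10], whether the right side of (1) is a lower bound as well.

To our knowledge, (1) has been neither improved nor shown to be sharp. It is closely related to Zhang's comparison of the hinge risk with the classification risk [14]. That comparison is tight over arbitrary functions [1], but this says nothing about the functions which an SVM produces. The lower bounds of [2, 5] for convex surrogates use a different benchmark, the margin error of a halfspace. Prescribed risk curves were constructed in [4] for linear regression, as functions of the number of features. Lebesgue constants of kernels have been studied in approximation theory [7] and in kriging [13]. We know of no earlier connection between them and the risk of SVMs.

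Throughout, $X\subset\mathbb R^d$ is a non-empty compact set which is the closure of its interior, and $Y:=\{-1,1\}$. The kernel $k$ is *universal*: it is continuous, and its reproducing kernel Hilbert space $H$ is dense in $C(X)$. We write $\Phi(x):=k(x,\cdot)$ and $\kappa:=\max\|\Phi\|$. For a signed measure $\mu$ we put $K\mu:=\int\Phi\,d\mu$ and denote its total variation by $\|\mu\|$.

The risk of a measurable $c:X\to Y$ under a distribution $P$ on $X\times Y$ is $\mathcal R_P(c):=P(c(x)\ne y)$, and $\mathcal R_P$ is its infimum over $c$. Let

$$F_P(w,b,\rho):=\|w\|^2-\nu\rho+\int\big(\rho-y(w(x)+b)\big)_+\,dP,\qquad w\in H,\ b\in\mathbb R,\ \rho\ge0 .$$

We call $c$ *compatible* with $(w,b,\rho)$ if $c\cdot(w+b)\ge0$. Given an i.i.d. sample $T_n$ of size $n$, the ν-SVM minimizes this functional for the empirical measure and returns a compatible decision function $f_{T_n}$. The machine *without offset*, also treated in [10], fixes $b=0$. Our statements cover both machines unless we say otherwise. For the second one, all offsets are to be read as zero.

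We call $\nu\in(0,1)$ *feasible* for $P$ if there is no offset or if both labels have probability greater than $\nu/2$ (cf. [3]).

**Definition 1** *For feasible $\nu$ let $r^-(P,\nu)$ and $r^+(P,\nu)$ be the infimum and the supremum of $\mathcal R_P(c)$ over all $c$ compatible with some minimizer of $F_P$. For $0\le2R<\nu<1$ let*

$$W(\nu,R):=\sup\{r^+(P,\nu):\ \mathcal R_P=R,\ \nu\text{ is feasible for }P\}.$$

By Lemma 1 below, almost surely all accumulation points of $\mathcal R_P(f_{T_n})$ lie between $r^-$ and $r^+$. All our lower bounds on $W$ are proved for $r^-$, so they do not depend on how ties are broken.

For a finite non-empty $S\subset X$ let $V_S$ consist of the functions $K\mu+b$ with $\mu$ supported in $S$. Here we require $\mu(X)=0$ if there is an offset, and $b=0$ otherwise. Universal kernels are strictly positive definite, so every function on $S$ has exactly one extension in $V_S$. Let $V$ be the union of all $V_S$.

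**Definition 2** *The Lebesgue constant of $k$ is*

$$\Lambda:=\sup\{\|g\|_\infty:\ S\subset X\text{ finite and non-empty},\ g\in V_S,\ |g|\le1\text{ on }S\}\in[1,\infty].$$

*We put $\theta:=\Lambda/(1+\Lambda)$, with $\theta:=1$ if $\Lambda=\infty$.*

## 2 Results

The first theorem describes how the kernel enters the risk.

**Theorem 1** *Let $0\le2R<\nu<1$. Then*

$$W(\nu,R)\le\min\{\nu-R,\ \theta\nu\}.$$

*Without offset we also have $W(\nu,R)\ge R+\theta(\nu-2R)$.*

The two bounds agree if $R=0$, if $\Lambda=1$, and if $\Lambda=\infty$. In particular they determine exactly what an upper estimate of the Bayes risk guarantees.

**Corollary 1** *Let $\mathcal R\in(0,1/2)$ and $\nu:=2\mathcal R$. Without offset, the supremum of the asymptotic risk over all $P$ with $\mathcal R_P<\mathcal R$ equals $2\mathcal R\Lambda/(1+\Lambda)$. It equals $\mathcal R$ if and only if $\Lambda=1$.*

In Theorem 1 the bad distribution depends on $\nu$. One might hope that a fixed distribution is bad for only a few values of $\nu$, or that its risk curve has some regular shape. For the Gaussian kernel neither is true.

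**Theorem 2** *Let $d\ge2$ and $k(x,x')=\exp(-\sigma\|x-x'\|_2^2)$ with $\sigma>0$. Let $R\in[0,1/2)$, let $\gamma:(2R,1]\to[0,1]$ be continuous, and let $\varepsilon>0$. Then there is a distribution $P$ with $\mathcal R_P=R$ such that every $\nu\in(2R,1-\varepsilon]$ is feasible and satisfies*

$$\left|\frac{r^\pm(P,\nu)-R}{\nu-2R}-\gamma(\nu)\right|\le\varepsilon .$$

The question from [10] therefore has the following answer. Equality in (1) never holds for feasible $\nu$ (Lemma 2). Yet for $\gamma=1$, a single distribution attains the fraction $1-\varepsilon$ of the permitted excess risk at all $\nu\in(2R,1-\varepsilon]$ simultaneously. Other choices of $\gamma$ give curves which move between the two extremes infinitely often as $\nu\downarrow2R$.

Finally, in dimension at least two no kernel improves (1), with or without offset. We call $Q$ *noise-free* if $\mathcal R_Q=0$. We write $Q^R$ for the distribution obtained from $Q$ by flipping the label with probability $R<1/2$. If $Q$ is noise-free, then $Q^R$ has Bayes risk $R$.

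**Theorem 3** *Let $d\ge2$, let $k$ be any universal kernel, and let $R\in[0,1/2)$. Then $W(\nu,R)=\nu-R$ for all $\nu\in(2R,1)$. Moreover, the noise-free $Q$ with*

$$\limsup_{\nu\downarrow2R}\frac{r^-(Q^R,\nu)-R}{\nu-2R}=1$$

*contain a dense $G_\delta$ subset of the space of all distributions with the weak topology.*

## 3 Examples

Let $d=1$. Consider the Laplace kernel $\exp(-\sigma|x-x'|)$ and the weaker regularized Fourier kernel

$$\frac12+\sum_{n\ge1}\frac{\cos n(x-x')}{1+q^2n^2}$$

listed in [10]. On the line and on the circle, respectively, their squared norms have the form $c_1\int w^2+c_2\int(w')^2$. Both have $\Lambda=1$, by the usual truncation argument for Dirichlet forms.

Indeed, an element $w+b$ of $V_S$ is the unique minimizer of $\|w\|$ among all pairs with the same values on $S$. Suppose these values lie in $[-1,1]$, and let $\pi$ be the projection onto this interval. The pair $(\pi(w+b)-\pi(b),\pi(b))$ has the same values on $S$ and no larger norm. Hence $|w+b|\le1$ everywhere.

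For these kernels both machines therefore satisfy (1) with the factor $1$ in place of $2$.

Every factor strictly between $1$ and $2$ in Corollary 1 occurs as well. Take $k(x,x')=\exp(a(x+x')-|x-x'|)$ on $[0,1]$, with $a\ge1$ and no offset. Let $g\in V_S$ with $|g|\le1$ on $S$. Then $e^{-ax}g(x)$ is a Laplace interpolant, with $\sigma=1$, of data bounded by $e^{-x}$. Truncation at zero shows that Laplace interpolation preserves positivity. With $x_1:=\min S$, the interpolant of $e^{-x}$ is $e^{-x_1-|x-x_1|}\le e^{-x}$. Hence $|g(x)|\le e^{(a-1)x}$, and this is attained for $S=\{0\}$. Thus $\Lambda=e^{a-1}$.

## 4 Conclusions

The factor two in (1) reflects the instability of kernel interpolation. It can be removed on the line, but not in higher dimensions. For the Gaussian kernel in these dimensions, a search over $\nu>2\mathcal R_P$ cannot rely on the risk being monotone or unimodal, even with unlimited data.

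The bound $\theta\nu$ also holds for finite samples, since its proof needs only $\rho>0$. Whenever the margin is positive, the fraction of training errors is at most $\theta\nu$. For $\Lambda<\infty$ this improves the bound $\nu$ which follows from [9].

We have not determined $W(\nu,R)$ for $1<\Lambda<\infty$ and $R>0$. For the machine with offset in dimension one we have proved only the upper bound. We also do not know whether Theorem 2 holds for $d=1$.

## 5 Proofs of the theorems

We begin with two lemmas of a standard kind. For related statements on other SVMs see [6] and [11]. All lemmas are proved in Section 6.

**Lemma 1** *Let $\nu$ be feasible for $P$.*

*(a) The minimizers of $F_P$ form a non-empty bounded set, and they all have the same $w$.*

*(b) Almost surely all accumulation points of $\mathcal R_P(f_{T_n})$ lie in $[r^-(P,\nu),r^+(P,\nu)]$.*

*(c) Suppose that all minimizers give the same $f=w+b$, and that $P(yf<0)>r$. Then for all $Q$ in a weak neighbourhood of $P$, the parameter $\nu$ is feasible and $r^-(Q,\nu)>r$.*

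**Lemma 2** *Let $\nu>2\mathcal R_P$ be feasible, let $(w,b,\rho)$ minimize $F_P$, and put $f:=w+b$. Then $0<\|w\|^2\le\rho$. There is a measurable $\alpha:X\times Y\to[0,1]$ with $\alpha=1$ on $\{yf<\rho\}$ and $\alpha=0$ on $\{yf>\rho\}$ such that*

$$\int\alpha\,dP=\nu,\qquad\int\alpha\,y\,(v+\beta)\,dP=2\langle w,v\rangle\tag{2}$$

*for all $v\in H$ and all offsets $\beta$. Moreover, $r^+(P,\nu)<\nu-\mathcal R_P$.*

For a finitely supported $\mu\ne0$, let $\hat\mu$ be the distribution with mass $|\mu(x)|/\|\mu\|$ at $(x,\operatorname{sign}\mu(x))$.

**Proof of Theorem 1:** The bound $\nu-R$ is contained in Lemma 2. For the bound $\theta\nu$ we may therefore assume $\Lambda<\infty$. The idea is to insert into (2) a hard margin SVM trained on the errors of the ν-SVM.

Let $c$ be compatible with a minimizer $(w,b,\rho)$, and let $D\subset X$ be a non-empty compact set on which $c$ is continuous. By universality there is a $v_0\in H$ with $-cv_0\ge1$ on $D$. For a finite non-empty $S\subset D$, let $g_S=v_S+\beta_S$ minimize $\|v_S\|$ subject to $-cg_S\ge1$ on $S$. We claim that

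$$\|v_S\|\le\|v_0\|,\qquad\langle v_S,w\rangle\le0,\qquad\|g_S\|_\infty\le\Lambda .$$

The first inequality is clear. The second holds because $g_S-t(w+b)$ satisfies the constraints for all $t>0$. If $v_S\ne0$, Lagrange multipliers show that $g_S\in V_{S'}$, where $S'$ is the set of active constraints. As $|g_S|=1$ on $S'$, the third inequality follows. If $v_S=0$, we choose $|\beta_S|=1$.

Let $S$ increase to a countable dense subset of $D$, and pass to a weakly convergent subsequence. The limit $g=v+\beta$ satisfies $-cg\ge1$ on $D$, $\langle v,w\rangle\le0$ and $\|g\|_\infty\le\Lambda$. On $E:=\{x\in D,\ y=-c(x)\}$ we have $yg\ge1$. We also have $\alpha=1$ there, since $yf\le0<\rho$. Hence (2) gives

$$0\ge\int\alpha yg\,dP\ge P(E)-\Lambda\big(\nu-P(E)\big),$$

that is, $P(E)\le\theta\nu$. By Lusin's theorem $D$ may have probability arbitrarily close to one, so $\mathcal R_P(c)\le\theta\nu$.

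Now suppose there is no offset, and let $0<L<\Lambda$. There are $S=\{x_1,\dots,x_m\}$ and $x_0$ such that the Lagrange basis $\ell_1,\dots,\ell_m$ of $V_S$ satisfies $\sum_i|\ell_i(x_0)|>L$. By continuity we may take $x_0\notin S$. For

$$\mu_0:=\delta_{x_0}-\sum_i\ell_i(x_0)\delta_{x_i}$$

we have $K\mu_0=0$ on $S$, and hence $K\mu_0(x_0)=\|K\mu_0\|^2>0$.

Discard the nodes with $\ell_i(x_0)=0$. Let $\zeta$ be the measure on the remaining nodes with $K\zeta(x_i)=\operatorname{sign}\ell_i(x_0)$. For small $\eta>0$ put $\mu:=\mu_0+\eta\zeta$ and $f:=K\mu/\|\mu\|$. At each remaining node,

$$\mu(x_i)f(x_i)<0\qquad\text{and}\qquad|f(x_i)|<f(x_0).$$

Moreover $\hat\mu(yf<0)>L/(1+L)$. Apply Lemma 3 with $A:=\hat\mu$, $B:=\delta_{(x_0,1)}$ and $\rho:=f(x_0)$. The resulting $Q$ is noise-free, and

$$r^-(Q^R,\nu)\ge R+(\nu-2R)\frac{L}{1+L}.$$

Letting $L\uparrow\Lambda$ completes the proof. ◀

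**Proof of Corollary 1:** Use the upper bound of Theorem 1 for all $R<\mathcal R$ and the lower bound for $R=0$. ◀

**Proof of Theorem 2:** We place the data on $N$ short segments which cross a hyperplane. Almost all of the mass off the hyperplane sits in narrow pairs of atoms. On each segment, a light uniform component decides which way the classifier crosses the hyperplane. Different values of $\nu$ read the labels of this component at different scales.

Write $x=(t,z)\in\mathbb R\times\mathbb R^{d-1}$. After a translation, $0$ is an interior point of $X$. By [12], restriction identifies the Gaussian RKHS on $\mathbb R^d$ isometrically with $H$, and $H$ contains $p(x)e^{-\sigma\|x\|_2^2}$ for every polynomial $p$. In particular, the reflection $t\mapsto-t$ acts isometrically on $H$. Since $k$ is smooth, there is a $C_0\ge1$ with $|\partial_tw|\le C_0\|w\|$ and $|\partial_t^3w|\le C_0\|w\|$ for all $w\in H$.

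Fix $N\ge6$ with $2/N^2<\varepsilon$, and distinct points $z_1,\dots,z_N$ near $0$. We call $\{z=z_l\}$ *line $l$*. In this proof all constants in $O(\cdot)$ are absolute.

*Step 1: the distribution.* Choose $1-2R=\tau_1>\tau_2>\dots\to0$ such that

- the differences $\delta_j:=\tau_j-\tau_{j+1}$ are non-increasing and satisfy $\delta_j\le\tau_j/N^2$;
- $\gamma$ varies by at most $1/N$ on each interval $[2R+\tau_{j+1},2R+\tau_j]$.

Sufficiently fine equal subdivisions of the intervals $[2^{-i-1}\tau_1,2^{-i}\tau_1]$ achieve this. Let $n_j:=\lfloor N\gamma(2R+\tau_j)\rfloor$, so that $|n_j-n_{j+1}|\le1$. Let $l(j)\in\{1,\dots,N\}$ be congruent to $j$ modulo $N$. Put $s_{j,l}:=1$ if $l\le n_j$ and $l\ne l(j)$, and $s_{j,l}:=-1$ otherwise.

We shall choose positive numbers $a_j$ such that $X$ contains the segments $[-a_1,a_1]\times\{z_l\}$ and

$$2C_0\sqrt{a_1}<1,\qquad a_{j+1}\le a_j^3,\qquad2Na_j\le\delta_j .\tag{3}$$

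*Zone $j$* is the set $\{a_{j+1}<|t|\le a_j\}$. There the marginal of $P$ consists of length measure on the $N$ lines and two equal atoms at $(\pm a_j/2,z_{l(j)})$. The atoms are weighted so that the zone has total mass $\delta_j$. The label of $(t,z_l)$ in zone $j$ is $s_{j,l}\operatorname{sign}t$. In particular, all these atoms have the label $-\operatorname{sign}t$.

The remaining mass $2R$ is put at $(0,z_1)$, with both labels equally likely. Then $\mathcal R_P=R$, and $P$ is invariant under $(t,z,y)\mapsto(-t,z,-y)$. Hence every $\nu\in(0,1)$ is feasible.

*Step 2: the widths.* Let $j\ge2$, and suppose that $a_1,\dots,a_{j-1}$ have been chosen. Take polynomials $q_l$ with $q_l(z_l)=e^{\sigma\|z_l\|_2^2}$ which vanish at the other $z_{l'}$. Define

$$g_{j,l}(x):=s_{j-1,l}\;t\;q_l(z)\,e^{-\sigma\|x\|_2^2}\prod_{\substack{2\le i\le j-1\\ s_{i,l}\ne s_{i-1,l}}}(a_i^2-t^2),\qquad g_j:=\sum_lg_{j,l}.$$

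The function $g_{j,l}$ vanishes on all lines except line $l$. On that segment $|g_{j,l}|\le|t|$, and $yg_{j,l}>0$ almost surely in the zones $1,\dots,j-1$.

These functions, and the restriction of $P$ to the zones $1,\dots,j-2$, depend only on $a_1,\dots,a_{j-1}$. So before choosing $a_j$ we can fix $C_j\ge\sum_l\|g_{j,l}\|$ and $\eta_j>0$ such that

$$|g_{j,l}(t,z_l)|\ge\eta_j|t|\quad\text{for }|t|\le a_{j-1}/2,\qquad P\big(|t|>a_{j-1},\ |g_j|<\eta_j\big)\le\delta_j/2 .$$

Now choose $a_j$ so small that (3) holds and

$$(2C_j+1)\sqrt{a_j}<\eta_j\delta_j/4 .\tag{4}$$

*Step 3: the scale belonging to $\nu$.* Let $\nu=2R+\tau\in(2R,1-\varepsilon]$, and let $(w,b,\rho)$ be a minimizer. By symmetry $(-w(-t,z),-b,\rho)$ is one too. Hence $w$ is odd in $t$, and by convexity $(w,0,\rho)$ is a minimizer. Let $\alpha$ belong to this last minimizer as in Lemma 2. Put $h:=\rho^{1/5}$, so that $\|w\|\le h^{5/2}$.

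If $h>a_{j+1}$, then (3) gives

$$|w(t,z)|\le C_0h^{5/2}a_{j+1}^3<\rho\qquad\text{for }|t|\le a_{j+2}.\tag{5}$$

Thus $\alpha=1$ on this set, and $\tau\ge\tau_{j+2}$. Since $\tau_3\ge\tau_1-2/N^2>\tau$, we must have $h\le a_2$. From now on $j\ge2$ is the index with $a_{j+1}<h\le a_j$.

Inserting $g_j$ into (2) gives

$$\int_{|t|>a_j}\alpha|g_j|\,dP\le2C_jh^{5/2}+a_j<\eta_j\delta_j/2 .$$

By the choice of $\eta_j$ it follows that

$$\int_{|t|>a_{j-1}}\alpha\,dP\le\delta_j .\tag{6}$$

Therefore $\tau_{j+2}\le\tau\le\tau_{j-1}+\delta_j$. With $\delta:=\delta_{j-1}$ we obtain

$$\tau_{j+1}=\tau+O(\delta),\qquad\delta=O(\tau/N^2),\qquad n_j=N\gamma(\nu)+O(1).\tag{7}$$

*Step 4: the direction of crossing.* Call line $l$ *stable with sign $s$* if $s_{j-1,l}=s_{j,l}=s_{j+1,l}=s$. All lines other than $n_j$, $n_j+1$, $l(j-1)$, $l(j)$ and $l(j+1)$ are stable. The number of stable lines with sign $1$ is $n_j+O(1)$.

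On a stable line there is a $t_0\in[h/2,h]$ with $s\,w(t_0,z_l)\ge\rho$. Otherwise $\alpha=1$ on this interval. Since $yg_{j,l}\ge0$ in the zones $1,\dots,j+1$, and since $a_{j+2}<h^3$, equation (2) would then give

$$\tfrac38\eta_jh^2-h^3\le\int\alpha yg_{j,l}\,dP\le2C_jh^{5/2}.$$

This contradicts (4).

As $w$ is odd in $t$, Taylor's formula gives

$$\left|\frac{w(t,z_l)}t-\partial_tw(0,z_l)\right|\le\frac{C_0h^{9/2}}6\qquad\text{for }0<|t|\le h.$$

Comparing with $t_0$ we find

$$s\,\frac{w(t,z_l)}{t}\ge h^4-\frac{C_0h^{9/2}}3>0\qquad\text{for }0<|t|\le h .\tag{8}$$

*Step 5: the offset vanishes.* Put $G(r):=\int(r-yw)_+\,dP$. By the symmetry of $P$,

$$0=F_P(w,b,\rho)-F_P(w,0,\rho)=\tfrac12\big(G(\rho-b)+G(\rho+b)\big)-G(\rho).$$

This forces $P(|yw-\rho|<|b|)=0$. On a stable line, $yw$ is continuous on $(a_{j+2},t_0]$. By (5) it takes the value $\rho$ on this interval. As $P$ dominates length measure there, we get $b=0$.

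*Step 6: the risk.* Let $c$ be compatible with the minimizer. The atom at $t=0$ contributes exactly $R$ to its risk. Errors have $\alpha=1$, so by (6) the zones $1,\dots,j-2$ contribute at most $\delta$. The zones $j-1$ and $j$, together with the length measure in all later zones, have mass at most $3\delta$.

It remains to consider the atoms in the zones $i>j$. The $\delta_i$ are non-increasing and are assigned to the lines cyclically. Hence these atoms have mass $\tau_{j+1}/N+O(\delta)$ on each line. By (8) they are all misclassified on a stable line with sign $1$, and all classified correctly on a stable line with sign $-1$. Together with (7) this gives

$$\mathcal R_P(c)=R+\big(N\gamma(\nu)+O(1)\big)\Big(\frac\tau N+O(\delta)\Big)+O(\delta)=R+\gamma(\nu)\,\tau+O(\tau/N).$$

For sufficiently large $N$ this is the assertion. ◀

**Proof of Theorem 3:** Let $B_0=\sum_{j=1}^mp_j\delta_{(z_j,y_j)}$ be a distribution with positive weights, distinct interior points $z_j$, and both labels present. Such distributions are noise-free and weakly dense.

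Given $\varepsilon\in(0,1/2)$, apply Lemma 4 to small balls around the $z_j$. This yields points $x_j$ and a function $f=K\mu+b$. Put

$$B:=\sum_jp_j\delta_{(x_j,y_j)},\qquad A:=(1-\varepsilon)\hat\mu+\frac\varepsilon2\sum_jp_j\big(\delta_{(x_j,1)}+\delta_{(x_j,-1)}\big).$$

With $\rho:=(1-\varepsilon)/\|\mu\|$, the function $\rho f$ satisfies the assumptions of Lemma 3. Moreover $A(yf<0)\ge(1-\varepsilon)^2>1-2\varepsilon$.

For $\nu\in(2R,1)$ let $Q_\nu$ be the distribution provided by Lemma 3. By Lemma 1(c), all $Q$ in an open neighbourhood of $Q_\nu$ satisfy

$$r^-(Q^R,\nu)>R+(1-2\varepsilon)(\nu-2R).$$

This neighbourhood contains noise-free distributions. Since $\varepsilon$ is arbitrary, $W(\nu,R)=\nu-R$.

Let $U_\varepsilon$ be the union of all such neighbourhoods with $\nu<2R+\varepsilon$. It is open. It is also dense, because $Q_\nu\to B$ as $\nu\downarrow2R$, and $B$ can be arbitrarily close to $B_0$.

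Next, $2\mathcal R_Q$ is the infimum of $\int(1-yg)\,dQ$ over all continuous $g$ with $|g|\le1$. So $\mathcal R_Q$ is upper semicontinuous in $Q$, and the noise-free distributions form a dense $G_\delta$ set. By Baire's theorem its intersection with $\bigcap_{n\ge3}U_{1/n}$ is a dense $G_\delta$ set. On this set the limit superior is at least one, and by Lemma 2 it equals one. ◀

## 6 Proofs of the lemmas

**Proof of Lemma 1:** We have $F_Q(0,0,0)=0$ for every $Q$. Without offset,

$$F_Q\ge\|w\|^2-\kappa\|w\|+(1-\nu)\rho .$$

With offset, let $p>\nu/2$ be the smaller class probability. Since $(\rho-b)_++(\rho+b)_+\ge\max\{2\rho,|b|\}$, we get

$$F_Q\ge\|w\|^2-\kappa\|w\|+(p-\nu/2)\max\{2\rho,|b|\}.$$

So minimizers exist and are bounded, uniformly for $Q$ near $P$. Strict convexity of $\|w\|^2$ completes the proof of (a).

Let $Q_n\to P$ weakly, and let $(w_n,b_n,\rho_n)$ minimize $F_{Q_n}$. Every subsequence has a further subsequence with a weak limit $(w,b,\rho)$. Bounded subsets of $H$ are equicontinuous, so $f_n:=w_n+b_n$ tends to $f:=w+b$ uniformly along it. Hence

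$$F_P(w,b,\rho)\le\liminf F_{Q_n}(w_n,b_n,\rho_n)\le\lim F_{Q_n}(w',b',\rho')=F_P(w',b',\rho')$$

for every $(w',b',\rho')$. Thus the limit minimizes $F_P$.

Empirical measures converge weakly almost surely. Along a subsequence as above, the decision functions converge to $\operatorname{sign}f$ on $\{f\ne0\}$, while on $\{f=0\}$ all values are compatible. This proves (b).

For (c), apply the portmanteau theorem to the open sets $\{yf<-\eta\}$, $\eta>0$. It gives $\liminf Q_n(yf_n<0)\ge P(yf<0)$. ◀

**Proof of Lemma 2:** A Bayes rule has hinge risk $2\mathcal R_P$, and $H$ is dense in $L_1$ of the marginal of $P$. So some $v\in H$ satisfies $\int(1-yv)_+\,dP<\nu$. Then $F_P(tv,0,t)<0$ for small $t>0$. Thus the minimum is negative, and therefore $\rho>0$.

The functional $u\mapsto\int u_+\,dP$ is convex and continuous on $L_1(P)$. Its subgradients at $u$ are the $[0,1]$-valued functions which equal $1$ on $\{u>0\}$ and $0$ on $\{u<0\}$. The chain rule for subdifferentials now gives $\alpha$ and (2). Inserting $f$ into (2) yields

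$$2\|w\|^2=\nu\rho-\int(\rho-yf)_+\,dP .\tag{9}$$

Hence $\|w\|^2\le\rho$. The minimum equals $-\|w\|^2$, so $w\ne0$.

The last assertion follows by Zhang's argument [14]. Let $c$ be compatible, and put $e:=P(y\ne c(x)\mid x)$ and $u:=|f(x)|/\rho$. The conditional hinge risk of $f/\rho$ is

$$(1-e)(1-u)_++e(1+u)\ge\min\{1,2e\}=e+\min\{e,1-e\}.$$

Integrating and using (9) gives $\mathcal R_P(c)+\mathcal R_P\le\nu-2\|w\|^2/\rho$. By Lemma 1(a), the quotient $\|w\|^2/\rho$ is bounded away from zero over all minimizers. ◀

The next lemma produces a distribution with a prescribed solution.

**Lemma 3** *Let $A$ and $B$ be finitely supported distributions with $\operatorname{supp}B\subset\operatorname{supp}A$. If there is an offset, assume that $\int y\,dA=0$ and that both labels occur in $B$. Let $w_A:=\int y\Phi(x)\,dA$ and $f:=w_A+b$. Suppose that $0<|f|\le\rho$ on $\operatorname{supp}A$ and $yf=\rho$ on $\operatorname{supp}B$. For $0\le2R<\nu<1$ put*

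$$Q:=\frac{\nu-2R}{1-2R}\,A+\frac{1-\nu}{1-2R}\,B .$$

*Then $\nu$ is feasible for $Q^R$, every minimizer of $F_{Q^R}$ gives the function $(\nu/2-R)f$, and*

$$Q^R(yf<0)=R+(\nu-2R)\,A(yf<0).$$

**Proof:** Let $U$ have the same marginal on $X$ as $Q$, with independent fair labels. Then

$$Q^R=(\nu-2R)A+2R\,U+(1-\nu)B .$$

This gives feasibility and the last formula.

Put $s:=\nu/2-R$. Estimating $u_+\ge u$ under $A$ and $U$, and $u_+\ge0$ under $B$, we obtain

$$F_{Q^R}(w',b',\rho')\ge\|w'\|^2-2s\langle w',w_A\rangle\ge-s^2\|w_A\|^2 .$$

Equality holds at $(sw_A,sb,s\rho)$, and hence at every minimizer. It forces $w'=sw_A$. It also forces $y(w'+b')\le\rho'$ on $\operatorname{supp}A$ and the reverse inequality on $\operatorname{supp}B$. Thus $s\rho+y(b'-sb)=\rho'$ on $\operatorname{supp}B$. If there is an offset, both labels occur there, so $b'=sb$. ◀

The last lemma hides a large misclassified mass next to the decision boundary. It rests on the classical fact that the Radon transform in the plane gains half a derivative (cf. [8]). We derive the form which we need.

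**Lemma 4** *Let $d\ge2$. Let $O_1,\dots,O_m\subset X$ be disjoint open balls whose closures miss a closed two-dimensional square $D\subset X$. Let $y_1,\dots,y_m\in Y$ and $\varepsilon>0$. Then there are $x_j\in O_j$ and $f=K\mu+b\in V$ with $\mu\ne0$ such that*

$$f(x_j)=y_j,\qquad0<|f|\le1\text{ on }\operatorname{supp}\mu,\qquad\hat\mu(yf<0)\ge1-\varepsilon .$$

**Proof:** We first note that $V$ is dense in $C(X)$. If a signed measure $\zeta$ annihilates $V$, then either $K\zeta=0$, or $K\zeta$ is constant and $\zeta(X)=0$. In both cases $\|K\zeta\|^2=\int K\zeta\,d\zeta=0$, so $\zeta=0$ by universality.

*Step 1: a family of functions with equal peaks.* Identify $D$ with $[-1,1]^2$, with coordinates $\pi=(\pi_1,\pi_2)$. Choose continuous $\beta_j:X\to[0,1]$ which vanish outside $O_j$ and equal $1$ at its centre. Choose continuous $\varphi_0,\varphi_1,\varphi_2$ which vanish on all $O_j$, such that $|\varphi_0|\le1/2$ and

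$$(\varphi_0,\varphi_1,\varphi_2)=(\pi_1/2,\ 1,\ \pi_2/2)\qquad\text{on }D .$$

For small $\eta>0$, approximate $\beta_j$ and $\varphi_i$ uniformly within $\eta$ by $e_j,u_i\in V_Z$. Here $Z$ is a finite set containing the centres. In this step the constants in $O(\eta)$ depend only on $m$.

For $\lambda\in[1/2,3/2]^m$ put

$$u_\lambda:=u_0+\sum_j\lambda_jy_je_j,\qquad M_j(\lambda):=\max_{Z\cap O_j}y_ju_\lambda=\lambda_j+O(\eta).$$

Brouwer's theorem, applied to $\lambda\mapsto(\lambda_j+1-M_j(\lambda))_j$, gives a $\lambda$ with $M_j(\lambda)=1$ for all $j$. Let $x_j$ attain the $j$-th maximum, and put $Z':=Z\setminus\{x_1,\dots,x_m\}$. We have $|u_\lambda|\le1$ on $Z$. Changing the values on $Z'$ slightly, we obtain $v_0\in V_Z$ within $\eta$ of $u_\lambda$ such that

$$v_0(x_j)=y_j,\qquad0<|v_0|<1\text{ on }Z' .\tag{10}$$

The matrix $(e_l(x_j))$ is the identity up to $O(\eta)$. So we can subtract from $u_1$ and $u_2$ combinations of the $e_l$, with coefficients $O(\eta)$, to obtain $v_1,v_2\in V_Z$ which vanish at all $x_j$.

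On $D$ we have $v_i=\varphi_i+O(\eta)$. Fix $\eta$ so small that $1/2\le v_1\le2$ on $D$, and that $p:=(v_0/v_1,v_2/v_1)$ differs from $\pi/2$ by at most $1/4$ in each coordinate. For $q\in[-1/4,1/4]^2$ the map $\pi\mapsto\pi+2(q-p(\pi))$ sends $D$ into itself and has a fixed point. Hence $p(D)\supset[-1/4,1/4]^2$. Let $\psi$ be a Borel right inverse of $p$ on this square, for instance the lexicographically smallest preimage.

*Step 2: the choice of a decision boundary.* Let $\Psi:=\Phi\circ\psi$, extended by zero to $\mathbb R^2$, and put

$$G(a,t):=\int\Psi(a+ts,s)\,ds\in H .$$

Let $\mathcal F\Psi$ be the Fourier transform of $\Psi$. The Fourier transform of $G$ in the variable $a$ is $\mathcal F\Psi(\omega,-t\omega)$. By Plancherel's theorem and a change of variables,

$$\iint\!\int_0^\infty\frac{\|G(a+h,t)-G(a,t)\|^2}{h^2}\,dh\,da\,dt=C\iint|\omega|\,\|\mathcal F\Psi(\omega,-t\omega)\|^2\,d\omega\,dt=C\,\|\mathcal F\Psi\|_{L_2}^2<\infty .$$

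Since $\int_0^1dh/h$ diverges, almost every $(a,t)$ satisfies

$$\liminf_{h\downarrow0}\frac{\|G(a+h,t)-G(a,t)\|^2}h=0 .\tag{11}$$

Fix such a pair with $|a|,|t|<1/16$, and so close to zero that $u:=v_0-av_1-tv_2$ still satisfies (10). Write $u=K\mu_u+b_u$. For small $h>0$ the set $S_h:=\{x\in D:|u(x)|\le2h\}$ misses $Z$. For $|s|\le1/4$ we have

$$u(\psi(a+ts,s))=0,\qquad u(\psi(a+h+ts,s))\in[h/2,2h].$$

Hence $w+b=-u$ on $S_h$ implies $|\langle w,G(a+h,t)-G(a,t)\rangle|\ge h/4$.

Put $L:=2(\|\mu_u\|+1)/\varepsilon$. By (11) there are arbitrarily small $h$ such that no pair $(w,b)$ with $\|w\|^2\le4Lh$ satisfies $w+b=-u$ on $S_h$. By weak compactness, the same is then true with some finite non-empty $S\subset S_h$ in place of $S_h$.

*Step 3: loading the boundary.* Minimize

$$\|w\|^2+2L\max_S|u+g|$$

over all $g=w+b$ which vanish at $x_1,\dots,x_m$, and put $f:=u+g$. Comparison with $g=0$ gives $\|w\|^2\le4Lh$ and $\max_S|f|\le2h$. By the choice of $S$, we have $\max_S|f|>0$. Since $g(x_1)=0$, we also have $\|g\|_\infty\le2\kappa\|w\|$. So $f$ satisfies (10) if $h$ is small.

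The optimality conditions read

$$w=K\Big(\sum_j\xi_j\delta_{x_j}-L\zeta\Big).$$

Here the $\xi_j$ are real multipliers. The measure $\zeta$ has $\|\zeta\|=1$, is supported on the maximizers of $|f|$ in $S$, and has the sign of $f$ there. If there is an offset, the measure in brackets has total mass zero. Thus $f$ belongs to $V$, with the measure

$$\mu:=\mu_u+\sum_j\xi_j\delta_{x_j}-L\zeta .$$

We have $0<|f|\le1$ on $\operatorname{supp}\mu$. On $\operatorname{supp}\zeta$, which has $|\mu|$-mass $L$, the signs of $\mu$ and $f$ are opposite.

It remains to bound the $\xi_j$. By universality there are $\chi_j\in H$, independent of $h$, with $\chi_j(x_j)=1$, $\chi_j(x_l)=0$ for $l\ne j$, and $|\chi_j|\le\varepsilon/(2m)$ on $D$. Taking the inner product of $w$ with $\chi_j$ gives

$$|\xi_j|\le\frac{\varepsilon L}{2m}+\|\chi_j\|\sqrt{4Lh}.$$

For small $h$ it follows that $\|\mu\|\le L+\|\mu_u\|+\varepsilon L/2+1=(1+\varepsilon)L$. Hence $\hat\mu(yf<0)\ge L/\|\mu\|\ge1-\varepsilon$. ◀

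## References

[1] P.L. Bartlett, M.I. Jordan and J.D. McAuliffe, Convexity, classification, and risk bounds, *J. Amer. Statist. Assoc.* **101** (2006), 138–156

[2] S. Ben-David, D. Loker, N. Srebro and K. Sridharan, Minimizing the misclassification error rate using a surrogate convex loss, *Proc. ICML*, 2012

[3] C.-C. Chang and C.-J. Lin, Training ν-support vector classifiers: theory and algorithms, *Neural Computation* **13** (2001), 2119–2147

[4] L. Chen, Y. Min, M. Belkin and A. Karbasi, Multiple descent: design your own generalization curve, *Proc. NeurIPS*, 2021

[5] A. Daniely, N. Linial and S. Shalev-Shwartz, The complexity of learning halfspaces using generalized linear methods, *Proc. COLT*, 2014

[6] R. Hable and A. Christmann, On qualitative robustness of support vector machines, *J. Multivariate Anal.* **102** (2011), 993–1007

[7] T. Hangelbroek, F.J. Narcowich and J.D. Ward, Kernel approximation on manifolds I: bounding the Lebesgue constant, *SIAM J. Math. Anal.* **42** (2010), 1732–1760

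[8] F. Natterer, "The Mathematics of Computerized Tomography", Teubner and Wiley, 1986

[9] B. Schölkopf, A.J. Smola, R.C. Williamson and P.L. Bartlett, New support vector algorithms, *Neural Computation* **12** (2000), 1207–1245

[10] I. Steinwart, On the optimal parameter choice for ν-support vector machines, preprint, Jena, 2002; *IEEE Trans. Pattern Anal. Mach. Intell.* **25** (2003), 1274–1284

[11] I. Steinwart, Sparseness of support vector machines, *J. Mach. Learn. Res.* **4** (2003), 1071–1105

[12] I. Steinwart, D. Hush and C. Scovel, An explicit description of the reproducing kernel Hilbert spaces of Gaussian RBF kernels, *IEEE Trans. Inform. Theory* **52** (2006), 4635–4643

[13] E. Vazquez and J. Bect, Pointwise consistency of the kriging predictor with known mean and covariance functions, arXiv:0912.1479, 2009

[14] T. Zhang, Statistical behavior and consistency of classification methods based on convex risk minimization, *Ann. Statist.* **32** (2004), 56–85
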